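# Asymptotically optimal selection among arbitrary estimates, given a pilot fit and a smooth unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized form of cross-validation is proposed for choosing among $N$ estimates of a mean vector, all computed from the whole sample. The estimates may be any measurable functions of the data that can be recomputed. The errors are i.i.d., with finite variance and an unknown positive density that is smooth under translation. Uniformly consistent pilot fits, each using a quarter of the data, are required. If the smallest total squared error in the class is at least $\nu_n\to\infty$ and that of the pilots is $O_p(\nu_n)$, the procedure is asymptotically optimal whenever $\log N=o(\nu_n^{1/2})$. For $\nu_n=o(n)$, no procedure can relax this condition, even with known normal errors. A finite-sample inequality also covers less accurate pilots. The results are applied to model selection and nonparametric regression.

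*Key words and phrases.* Asymptotic optimality, cross-validation, nonlinear estimates, oracle inequality, residual permutation.

## 1. Introduction

We observe
$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,$$
where the errors are independent, with a common unknown law of mean $0$ and variance $\sigma^2<\infty$. The law does not change with $n$. Estimates $\hat\mu(h)=\hat\mu(h;y)$ of $\mu\in R^n$ are given for $h$ in a finite set $H_n$ of size $N=N_n\ge2$. Put $L_n(h)=n^{-1}\|\hat\mu(h)-\mu\|^2$. Following Li (1987), a selector $\hat h$ is called *asymptotically optimal* if
$$L_n(\hat h)\Big/\inf_{h\in H_n}L_n(h)\to1\quad\text{in probability.}\tag{1.1}$$

Li proved (1.1) for $C_L$, cross-validation and generalized cross-validation when the estimates are linear in $y$. Many classes of interest are not even continuous.

EXAMPLE 1. Model selection. The mean follows a linear model, and $H_n$ lists the outputs of forward selection, best subset search and the lasso followed by least squares, each with many settings.

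EXAMPLE 2. Nonparametric regression. Here $\mu_i=g(x_i)$, and nearest-neighbor estimates compete with trees, boosting and neural networks.

The purpose of this paper is to attain (1.1) with no structural assumption on the estimates. We require only that each map $y\mapsto\hat\mu(h;y)$ be Borel measurable and that we can evaluate it at inputs of our choice. Our conditions concern the error law, a preliminary fit and the size of the best loss.

The condition on the errors is that they have a positive density $f$ such that, for some $\kappa$,
$$E\{f(e_1+t)/f(e_1)-1\}^4\le(\kappa t)^4\qquad\text{for }|t|\le1/\kappa.\tag{C.1}$$
This holds for normal errors, and whenever $\log f$ is Lipschitz, as for the Laplace, logistic and Student laws. By Jensen's inequality it is preserved when any independent variable is added to the error. The procedure does not use $f$, $\kappa$ or $\sigma$.

Next, take $n\ge4$ and divide the indices into fixed folds $I_1,\dots,I_4$ whose sizes differ by at most one. Let $\tilde\mu^a$ be any estimate of the whole vector $\mu$ that uses only the observations in $I_a$. We call it a *pilot*. With unnormalized norms, put $D_q=\max_a\|\mu-\tilde\mu^a\|_q$ for $q=2,4,\infty$. We assume that
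$$D_\infty\to0\quad\text{in probability,}\tag{C.2}$$
and that there are numbers $S_n\ge1$ and $T_n\ge0$ with
$$D_2=O_p(S_n),\qquad D_4^4=O_p(T_n),\qquad\frac{n\inf_hL_n(h)}{S_n\log(N_nS_n)+T_n}\to\infty\quad\text{in probability.}\tag{C.3}$$

Under (C.1)–(C.3) our selector satisfies (1.1). Li's condition (A.10) for cross-validation asks that, along consistent sequences, the deleted and original estimates have asymptotically equal risks. Condition (C.3) asks nothing of the kind. The pilot may be unrelated to the class, and its loss may exceed the best loss by a power of $n$.

When the pilots' total squared error has the same order $\nu_n$ as the best one, (C.3) reduces to $\log N_n=o(\nu_n^{1/2})$. We show that this is the exact threshold for arbitrary classes.

The linear theory was developed further by Andrews (1991), Kneip (1994), Shao (1997), Arlot and Bach (2009) and Bellec (2018). Bellec and Zhang (2021) treat Lipschitz estimates under normal errors. Closest to our problem is the work of Baraud, Giraud and Huet (2014), who select among arbitrary estimates under normal errors of unknown variance, without recomputing them. Their risk bound has an extra constant factor and a term for the dimension of linear spaces approximating the estimates, so it does not give (1.1).

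Hold-out methods [Wegkamp (2003)] compete with estimates fitted to part of the sample. Methods that add normal noise [Breiman (1992), Tian (2020), Oliveira, Lei and Tibshirani (2021)] assess perturbed versions of the estimates. Wainwright (2025) and Hu and Simchi-Levi (2026) evaluate a predictor by refitting it on perturbed residuals. We know of no published result that gives (1.1) for arbitrary full-sample estimates under an unknown error law.

Section 2 defines the procedure. Section 3 states its optimality and treats the examples. Section 4 gives lower bounds, and Section 5 contains the proofs.

## 2. Cross-validation by swapping

Deleting observations may change an arbitrary estimate completely. Interchanging two errors, however, does not change the law of $y$ at all, and interchanging a small fraction of the pilot residuals changes it very little. Every estimate therefore has almost the same distribution on the swapped data as on the true data. Meanwhile the original responses at the swapped positions can serve as test cases.

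This validates the estimates fitted to the swapped data, whose realized losses may be unrelated to the $L_n(h)$. So we do not use the test cases to rank the indices $h$. We use them to correct a reference point $c$, whenever $c-\mu$ has a large component along the difference of two estimates. Each such correction brings $c$ closer to $\mu$, so along a chain of swaps few are needed. The true data resemble any other member of the chain, and hence they rarely need one either. The estimate nearest to $c$ is then almost the best.

Several ingredients are borrowed. Permutation of residuals goes back at least to Freedman and Lane (1983). Hiding a few imperfect observations among genuine ones is the idea of sample amplification [Axelrod, Garg, Sharan and Valiant (2020)]. The correction step resembles that of Hébert-Johnson, Kim, Reingold and Rothblum (2018), and random stopping is familiar from on-line learning [Helmbold and Warmuth (1995)]. We truncate as in Catoni (2012), and combine resolutions as in Lepski (1990) and Goldenshluger and Nemirovski (1997).

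**2.1. Swaps.** Fix $a$, read fold numbers modulo 4, and put
$$\tilde\mu=\tilde\mu^a,\qquad J=I_{a+1},\qquad J'=I_{a+2}\cup I_{a+3}.$$
Note that $|J|\le|J'|$. Let $r_i=y_i-\tilde\mu_i$, and let $s^2=s_a^2$ be the average of $r_i^2$ over $J\cup J'$.

A *swap of rate $\eta$* draws a uniformly random injection $M:J\to J'$ and independent Bernoulli($\eta$) variables $b_i$, $i\in J$. It interchanges $r_i$ and $r_{M(i)}$ whenever $b_i=1$. Call the new residual vector $r'$, and put $y'=\tilde\mu+r'$. The pilot $\tilde\mu^a$ and the number $s$ are the same for $y'$ as for $y$.

**2.2. Corrections.** A subscript $J$ denotes restriction to $J$. Let
$$X(y)=\{\hat\mu(h;y)_J:h\in H_n\}.$$
For a finite set $X$, let $U(X)$ consist of the unit vectors $(x-x')/\|x-x'\|$ with $x\ne x'$ in $X$. Let $\psi(x)=\max\{-1,\min(x,1)\}$. For a *level* $l=1,2,\dots$ put
$$w=2^ls,\qquad\tau=2^{10-l}s,\qquad\eta=2^{16}\,4^{-l}\log(2\cdot4^lN^2).\tag{2.1}$$

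Suppose $\eta\le1/2$. Given a swap $y\to y'$ of rate $\eta$ and a point $c\in R^J$, write $X=X(y')$ and define the *correction* $c^+$ in three steps.

(i) For $u\in U(X\cup\{c\})$, estimate $\langle u,\mu_J\rangle$ by
$$Z(u)=\langle u,\tilde\mu_J\rangle+\frac\tau\eta\sum_{i\in J}b_i\,\psi\big(u_ir'_{M(i)}/\tau\big).\tag{2.2}$$
Here $r'_{M(i)}=r_i$ when $b_i=1$. Let $z\in R^J$ minimize $\max_u|Z(u)-\langle u,z\rangle|$.

(ii) Let $\hat x$ be the point of $X$ nearest to $z$.

(iii) Let $c^+$ minimize $\|z-x\|^2+(w/4)\|x-c\|$ over $x\in\{c,\hat x\}\cup\{c+wu:u\in U(X)\}$.

An empty maximum is $0$. Ties are broken by least index in a finite set and by least norm in a convex set.

Define randomized maps $c^k$ recursively. Put $c^0(y)=y_J$. To compute $c^{k+1}(y)$, make a swap $y\to y'$, compute $c^k(y')$ with independent randomization, and correct it. Finally let $c_l=c^k(y)$, where $k$ is drawn uniformly from $\{0,\dots,4^l-1\}$.

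Let $l_n$ be the least integer with $4^{l_n}\ge16n$. Only the levels $l\le l_n$ are used. When $l=l_n$ or $\eta>1/2$, we simply put $c_l=y_J$.

**2.3. Selection.** Form the polyhedra
$$P_l=\{x\in R^J:|\langle u,x-c_l\rangle|\le2^ls\ \text{ for all }u\in U(X(y))\}.$$
Take the least $l\ge1$ for which $P_l\cap\dots\cap P_{l_n}$ is nonempty, and let $\hat c_J$ be the point of least norm in this intersection. Doing this for $a=1,\dots,4$ gives a vector $\hat c\in R^n$. Our selector $\hat h_S$ achieves
$$\min_{h\in H_n}\|\hat\mu(h;y)-\hat c\|.\tag{2.3}$$

REMARK 2.1. The class is recomputed $O(n)$ times, the same order as in delete-one cross-validation. Once the pilots are given there is nothing to tune. The constants in (2.1) were chosen for a short proof and are too large for practical use.

## 3. Asymptotic optimality

Let $\rho_n=\min_h\|\hat\mu(h)-\mu\|$. For $S\ge1$ and $T\ge0$, let $G(S,T)$ be the event that
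$$\kappa D_\infty\le\tfrac12,\quad\kappa D_2\le S,\quad\kappa^4D_4^4\le T,\quad\|e\|\le2\sigma n^{1/2},\quad\sigma/2\le s_a\le2\sigma\ \text{ for all }a.$$
This event does not involve the class of estimates.

**THEOREM 3.1.** *Assume (C.1). There is an absolute constant $C$ such that, for every $\mu$, every class of $N$ estimates, all pilots, and all $0<\varepsilon\le1$ and $t\ge1$,*
$$P\Big(G(S,T)\cap\big\{\|\hat\mu(\hat h_S)-\mu\|>\rho_n+\max(\varepsilon\rho_n,\sigma t)\big\}\Big)\le C\,\frac{S\log(Nt)+T}{\varepsilon^2t^2}.\tag{3.1}$$

The right side does not depend on $n$. This is what allows (1.1) at fast nonparametric rates.

**THEOREM 3.2.** *Under (C.1)–(C.3), $\hat h_S$ is asymptotically optimal.*

**COROLLARY 3.1.** *Assume (C.1) and (C.2). Suppose $\nu_n\to\infty$, $P\{n\inf_hL_n(h)\ge\nu_n\}\to1$ and $D_2^2=O_p(\nu_n)$. Then $\hat h_S$ is asymptotically optimal provided that*
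$$\log N_n=o(\nu_n^{1/2}).\tag{3.2}$$

PROOF. We have $D_4^4\le D_\infty^2D_2^2=o_p(\nu_n)$. Hence (C.3) holds with $S_n=\nu_n^{1/2}$ and some $T_n=o(\nu_n)$. □

REMARK 3.1. In Li's conditions (A.2) and (A.3), larger classes call for more error moments. Here finite variance suffices, even when $N_n$ grows faster than any power of $n$. On the other hand, Li's theorems need neither a density nor a pilot, and they concern the classical criteria. They are not special cases of ours.

**3.1. Model selection: Example 1 (continued).** Suppose that $\mu$ lies in the column space of an $n\times p_n$ matrix $W$ of full column rank. Let $\gamma_n$ be the largest diagonal element of $W(W'W)^{-1}W'$. Let $W_a$ consist of the rows in $I_a$, and let the pilots be the least squares fits from the separate folds.

**COROLLARY 3.2.** *Assume (C.1), $p_n\gamma_n\to0$, and $W_a'W_a\ge c_0W'W$ for all $a$ and a fixed $c_0>0$. Then $\hat h_S$ is asymptotically optimal for every class such that*
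$$n\inf_hL_n(h)\big/\big\{p_n^{1/2}\log(N_np_n)+p_n^2\gamma_n\big\}\to\infty\quad\text{in probability.}$$

PROOF. We have $E\|\mu-\tilde\mu^a\|^2=\sigma^2\operatorname{tr}\{W'W(W_a'W_a)^{-1}\}\le\sigma^2p_n/c_0$. Since $\mu-\tilde\mu^a$ lies in the column space, $D_\infty^2\le\gamma_nD_2^2$ and $D_4^4\le\gamma_nD_2^4$. Apply Theorem 3.2. □

**3.2. Nonparametric regression: Example 2 (continued).** Let the $x_i$ be fixed points of $[0,1]^p$. Divide $[0,1]^p$ into cubes of side $1/\lceil n^{1/(p+2)}\rceil$. Let $\tilde\mu_i^a$ be the average of the responses from $I_a$ in the cube containing $x_i$.

**COROLLARY 3.3.** *Assume (C.1), that $g$ is Lipschitz, and that $E|e_1|^q<\infty$ for some $q>\max(p,4)$. Suppose each fold has at least $c_0n^{2/(p+2)}$ points in each cube, for a fixed $c_0>0$. Then $\hat h_S$ is asymptotically optimal for every class such that*
$$n\inf_hL_n(h)\big/\big\{n^{p/(2p+4)}\log(nN_n)+n^{(p-2)/(p+2)}\big\}\to\infty\quad\text{in probability.}$$

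PROOF. The bias of a pilot is uniformly $O(n^{-1/(p+2)})$. By the Marcinkiewicz–Zygmund inequality, the average error in a cube has $q$th absolute moment $O(n^{-q/(p+2)})$. There are $O(n^{p/(p+2)})$ cubes, so (C.2) holds. The same bounds give $D_2^2=O_p(n^{p/(p+2)})$ and $D_4^4=O_p(n^{(p-2)/(p+2)})$. □

For $p=1$ and polynomially many estimates, the best loss need only be of larger order than $n^{-5/6}\log n$. This includes the usual rate $n^{-4/5}$, although the pilot converges only at the rate $n^{-2/3}$.

## 4. Lower bounds

For affine estimates of bounded norm under normal errors, the known remainders in total squared error are of order $\log N$ [Bellec (2018)]. Condition (3.2) asks that $\nu_n$ dominate $(\log N)^2$. For arbitrary estimates the square cannot be avoided. In this section a selector may be randomized and may use the error law, the class and the set $\Theta_n$ of possible means.

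**THEOREM 4.1.** *Let the errors be standard normal. Suppose $\nu_n\to\infty$, $\nu_n=o(n)$ and $\liminf\nu_n^{-1/2}\log N_n>0$. For large $n$ there are finite sets $\Theta_n\subset R^n$ and classes of $N_n$ estimates with the following properties.*

(i) *$\max_{\mu\in\Theta_n}\|\mu\|_\infty\to0$. Moreover, $\|\mu\|^2\le3\nu_n$ and $\nu_n\le nL_n(h)\le10\nu_n$ for all $\mu\in\Theta_n$, all $h$ and all $y$.*

(ii) *Every sequence of selectors satisfies*
$$\liminf_{n\to\infty}\max_{\mu\in\Theta_n}P\big\{L_n(\hat h)\ge2\inf_hL_n(h)\big\}>0.\tag{4.1}$$
*The limit is $1$ if $\nu_n^{-1/2}\log N_n\to\infty$.*

By (i), the pilots $\tilde\mu^a=0$ meet every assumption of Corollary 3.1 other than (3.2).

The pilot assumptions cannot simply be dropped, even for two estimates. In particular, divergence of the best total loss, the analogue of Li's condition (A.3′), is not enough.

**THEOREM 4.2.** *For standard normal errors and large $n$, there are finite sets $\Theta_n$ and classes of two estimates such that $nL_n(h)\ge\log n$ for all $\mu\in\Theta_n$, $h$ and $y$, while every sequence of selectors satisfies (4.1).*

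We do not know whether (C.3) is best possible when the pilots are much less accurate than the best member of the class.

## 5. Proofs

The letter $C$ denotes absolute constants. We begin with two deterministic facts.

**LEMMA 5.1.** *Suppose $|\langle u,z-\theta\rangle|\le\gamma$ for all $u\in U(X)$, and let $\hat x$ be a point of $X$ nearest to $z$. Then $\|\hat x-\theta\|\le\min_{x\in X}\|x-\theta\|+2\gamma$.*

PROOF. For $x\in X$,
$$\|\hat x-\theta\|^2-\|x-\theta\|^2\le2\langle z-\theta,\hat x-x\rangle\le2\gamma\big(\|\hat x-\theta\|+\|x-\theta\|\big).\qquad\square$$

Fix $a$, a level $l$ and a number $B\ge1$. Put $d(x)=\|x-\mu_J\|$ and
$$\Phi(x)=\min\{1,\ d(x)^2/(4Bw)^2\}.$$
Call a pair $(X,c)$ *bad* if
$$\min_{x\in X}d(x)\le Bw\qquad\text{and}\qquad\max_{u\in U(X)}\langle u,\mu_J-c\rangle>w.$$
Call $z$ *accurate* if $|\langle u,z-\mu_J\rangle|\le w/8$ for all $u\in U(X\cup\{c\})$.

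**LEMMA 5.2.** *The correction satisfies*
$$\Phi(c^+)\le\Phi(c)-\frac{1\{(X,c)\text{ is bad}\}}{32B^2}+1\{z\text{ is not accurate}\}.$$

PROOF. A bad pair has $d(c)>w$, hence $\Phi(c)\ge1/(16B^2)$. This settles the case where $z$ is not accurate.

Suppose $z$ is accurate, and let $\Gamma$ be the criterion in step (iii). For each competitor $x$,
$$\Gamma(x)-\Gamma(c)-\{d(x)^2-d(c)^2\}=(w/4)\|x-c\|-2\langle z-\mu_J,x-c\rangle,$$
which lies between $0$ and $(w/2)\|x-c\|$. Consequently
$$d(c^+)^2\le d(x)^2+(w/2)\|x-c\|\tag{5.1}$$
for each competitor $x$. Taking $x=c$ gives $\Phi(c^+)\le\Phi(c)$. Now let the pair be bad.

If $d(c)\le4Bw$, take $x=c+wu$, where $\langle u,\mu_J-c\rangle>w$. Then (5.1) gives $d(c^+)^2\le d(c)^2-w^2/2$, as required.

If $d(c)>4Bw$, Lemma 5.1 gives $d(\hat x)\le5Bw/4<5d(c)/16$. Taking $x=\hat x$ in (5.1),
$$d(c^+)^2\le\Big(\frac{25}{256}+\frac18\cdot\frac{21}{16}\Big)d(c)^2<\frac9{16}d(c)^2.$$
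The competitors $c$ and $c+wu$ are at distance at least $d(c)-w>3d(c)/4$ from $\mu_J$. Thus $c^+=\hat x$, and $\Phi(c^+)\le25/256$ while $\Phi(c)=1$. □

For the next three lemmas we condition on the observations in $I_a$. Then $\delta=\mu-\tilde\mu$ is fixed, and we suppose that
$$\kappa\|\delta\|_\infty\le\tfrac12,\qquad\kappa\|\delta\|_2\le S,\qquad\kappa^4\|\delta\|_4^4\le T.\tag{5.2}$$
Write $\lambda_t(x)=f(x+t)/f(x)$. Since $E[e_1\{\lambda_t(e_1)-1\}]=-t$, condition (C.1) and the Cauchy–Schwarz inequality show that
$$\sigma\kappa\ge1.\tag{5.3}$$

Put $e'=y'-\mu$, so that $r'=\delta+e'$. For $i\in J$ and $j\in J'$, let $t_{ij}=\delta_i-\delta_j$ and
$$\Lambda_{ij}=\frac{f(r_i'-\delta_j)f(r_j'-\delta_i)}{f(r_i'-\delta_i)f(r_j'-\delta_j)}=\lambda_{t_{ij}}(e_i')\,\lambda_{-t_{ij}}(e_j').$$

We compare the true law of $(y',M,b)$ with an ideal law $Q$. Under $Q$, the vector $y'$ has exactly the law of $y$, and $M$ is uniform and independent of $y'$. Given $y'$ and $M$, the $b_i$ are independent Bernoulli($\pi_{iM(i)}$) variables, where
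$$\pi_{ij}=\min(\eta\Lambda_{ij},1).$$
Under both laws, $s$, $w$, $\tau$ and $\Phi$ are regarded as functions of $y'$.

By (5.2), $\kappa|t_{ij}|\le1$. Under $Q$ the two factors of $\Lambda_{ij}$ are independent, each is within $\kappa|t_{ij}|$ of $1$ in $L^4$, and each has $L^4$ norm at most $2$. Hence
$$E_Q(\Lambda_{ij}-1)^4\le(3\kappa t_{ij})^4\le648\kappa^4(\delta_i^4+\delta_j^4).\tag{5.4}$$

**LEMMA 5.3.** *If $\eta\le1/2$, the total variation distance between the true law of $(y',M,b)$ and $Q$ is at most $8\eta S$.*

PROOF. Condition on $M$. Both laws are then products over the pairs $(i,j)=(i,M(i))$ and the unmatched coordinates, and they agree on the latter.

Consider one pair. Take as reference measure the $Q$-law of $(r_i',r_j')$ times counting measure for $b_i$. The true density is $1-\eta$ at $b_i=0$ and $\eta\Lambda_{ij}$ at $b_i=1$. The ideal densities are $1-\pi_{ij}$ and $\pi_{ij}$. Dropping subscripts,
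$$\big(\sqrt{1-\eta}-\sqrt{1-\pi}\big)^2\le2(\pi-\eta)^2\le2\eta^2(\Lambda-1)^2,$$
$$\big(\sqrt{\eta\Lambda}-\sqrt\pi\big)^2\le(\eta\Lambda-1)_+^2\le\eta^2(\Lambda-1)^2.$$
By (5.4), the squared Hellinger distance for this pair, without the factor $1/2$, is at most $27\eta^2\kappa^2t_{ij}^2\le54\eta^2\kappa^2(\delta_i^2+\delta_j^2)$.

Squared Hellinger distance is subadditive over products and the pairs are disjoint, so the total is at most $54\eta^2S^2$. Total variation is bounded by the square root of this. □

The next lemma uses the permanent inequality of Carlen, Lieb and Loss (2006). It states that an $m\times m$ matrix with rows $g_1,\dots,g_m$ has permanent at most $m!\,m^{-m/2}\prod_i\|g_i\|_2$ in absolute value. Adding rows of ones, we obtain for nonnegative functions $g_i$ on $J'$
$$E\prod_{i\in J}g_i(M(i))\le\prod_{i\in J}\Big\{\frac1{|J'|}\sum_{j\in J'}g_i(j)^2\Big\}^{1/2}.\tag{5.5}$$

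**LEMMA 5.4.** *Let $\eta\le1/2$, and let $c$ be a function of $y'$ and of a randomization independent of $(y',M,b)$. Then*
$$Q\{s\ge\sigma/2,\ z\text{ is not accurate}\}\le C(1+T)4^{-l}.$$

PROOF. All expectations are under $Q$. Put $\bar\Lambda_{ij}=\min(\Lambda_{ij},2)$, and define the following functions of $y'$:
$$\beta_i=\frac1{|J'|}\sum_{j\in J'}\bar\Lambda_{ij}r_j'-\delta_i,\qquad V=\frac1{|J'|}\sum_{i\in J}\sum_{j\in J'}(\Lambda_{ij}-2)_+.$$
We first show that
$$EV\le CT,\qquad E\|\beta\|^2\le C\sigma^2(1+T).\tag{5.6}$$
Both $(\Lambda-2)_+$ and its square are at most $(\Lambda-1)^4$. The first bound therefore follows from (5.4) and $|J|\le|J'|$.

For the second, write $t=t_{ij}$ and observe that
$$E(\Lambda_{ij}r_j'\mid e_i')=\lambda_t(e_i')\int(\delta_j+x)f(x-t)\,dx=\lambda_t(e_i')\,\delta_i.$$
Thus $\xi_{ij}=E(\bar\Lambda_{ij}r_j'\mid e_i')-\delta_i$ satisfies
$$\xi_{ij}=\delta_i\{\lambda_t(e_i')-1\}-E\{(\Lambda_{ij}-2)_+r_j'\mid e_i'\}.$$
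By (5.2) and (5.3), $Er_j'^2\le5\sigma^2/4$. The Cauchy–Schwarz inequality, (C.1), (5.3) and (5.4) now give
$$E\xi_{ij}^2\le2\kappa^2\delta_i^2t^2+\tfrac52\sigma^2E(\Lambda_{ij}-1)^4\le C\sigma^2\kappa^4(\delta_i^4+\delta_j^4).$$
Given $e_i'$, the variables $\bar\Lambda_{ij}r_j'$, $j\in J'$, are independent and have second moments at most $5\sigma^2$. Hence
$$E\beta_i^2\le\frac{5\sigma^2}{|J'|}+\frac1{|J'|}\sum_jE\xi_{ij}^2.$$
Summing over $i\in J$ proves (5.6).

By Markov's inequality, outside an event of probability at most $C(1+T)4^{-l}$ we have
$$\|\beta\|\le2^l\sigma/64,\qquad V\le2^{-20}4^l.\tag{5.7}$$
Fix $y'$ satisfying (5.7) and $s\ge\sigma/2$, and fix the randomization in $c$. Then $\|\beta\|\le w/32$. The set $U(X\cup\{c\})$ is now fixed, and it has at most $2N^2$ elements.

For one of its elements $u$, put
$$x_{ij}=u_ir_j'/\tau,\qquad Y=\sum_ib_i\psi(x_{iM(i)}).$$
Then $E(e^Y\mid M)=\prod_ig_i(M(i))$, where $g_i(j)=1+\pi_{ij}(e^{\psi(x_{ij})}-1)$. For all real $x$ we have $e^{2\psi(x)}-1\le\min(2x+5x^2,7)$. Also $\eta\bar\Lambda_{ij}\le\pi_{ij}\le\eta\Lambda_{ij}$. So Jensen's inequality gives
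$$g_i(j)^2\le1+\pi_{ij}(e^{2\psi(x_{ij})}-1)\le1+\eta\bar\Lambda_{ij}(2x_{ij}+5x_{ij}^2)+7\eta(\Lambda_{ij}-2)_+.$$
The average of $r_j'^2$ over $J'$ is at most $2s^2$. By (5.5) and $\log(1+x)\le x$,
$$\log Ee^Y\le\eta\Big\{\frac{\langle u,\delta_J+\beta\rangle}\tau+\frac{10s^2}{\tau^2}+4V\Big\}.$$

Since $Z(u)-\langle u,\mu_J\rangle=\tau Y/\eta-\langle u,\delta_J\rangle$, the conditional probability that this difference exceeds $w/16$ is at most
$$\exp\Big[-\eta\Big\{\frac w{32\tau}-\frac{10s^2}{\tau^2}-4V\Big\}\Big]\le\exp\{-(32-10-4)2^{-20}4^l\eta\}\le\frac1{2\cdot4^lN^2}.$$
The set of directions is symmetric and $Z$ is odd. Therefore, with conditional probability at least $1-4^{-l}$, we have $|Z(u)-\langle u,\mu_J\rangle|\le w/16$ for every $u$ in the set. The minimizer $z$ then satisfies $|Z(u)-\langle u,z\rangle|\le w/16$ as well, so it is accurate. □

**LEMMA 5.5.** *For $1\le l<l_n$,*
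$$P\{s\ge\sigma/2,\ (X(y),c_l)\text{ is bad}\}\le CB^24^{-l}\{S\log(2^lN)+T\}.$$

PROOF. If $\eta>1/2$, the right side exceeds $1$ for a suitable $C$. Otherwise put
$$\phi_k=E\big[1\{s\ge\sigma/2\}\Phi(c^k(y))\big],\qquad q_k=P\{s\ge\sigma/2,\ (X(y),c^k(y))\text{ is bad}\}.$$
A swap preserves $s$. So the variable whose mean is $\phi_{k+1}$ is a function of $(y',M,b)$ and of the independent randomization in $c^k$, with values in $[0,1]$. By Lemma 5.3, computing its mean under $Q$ changes that mean by at most $8\eta S$.

Under $Q$, the pair $(y',c^k(y'))$ has exactly the law of $(y,c^k(y))$. Lemmas 5.2 and 5.4 therefore give
$$\phi_{k+1}\le\phi_k-\frac{q_k}{32B^2}+C(1+T)4^{-l}+8\eta S.$$
Average over $k=0,\dots,4^l-1$ and use $0\le\phi_k\le1$. This yields
$$4^{-l}\sum_kq_k\le32B^2\{4^{-l}+C(1+T)4^{-l}+8\eta S\}.$$
The left side is the probability to be bounded. Substituting (2.1) completes the proof. □

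PROOF OF THEOREM 3.1. We may assume $t\ge32$, by enlarging $C$. Take $B=16/\varepsilon$. Integrate Lemma 5.5 over the observations in $I_a$ for which (5.2) holds. Then sum over $a$ and over the levels with $t/32<2^l<2^{l_n}$. The probability that $G(S,T)$ occurs and one of these pairs $(X(y),c_l)$ is bad is at most the right side of (3.1).

Suppose that $G(S,T)$ occurs and none of these pairs is bad. Put $\Delta=\max(\varepsilon\rho_n,\sigma t)$. Fix $a$, and let $l_0$ be the largest integer with $2^{l_0}s\le\Delta/8$. Then $2^{l_0}s>\Delta/16$. It follows that $2^{l_0}>t/32$ and that, for $l\ge l_0$,
$$\min_{x\in X(y)}d(x)\le\rho_n\le B2^ls.$$
Thus $\mu_J\in P_l$ for $l_0\le l<l_n$. Also $\mu_J\in P_{l_n}$, because $\|e\|\le2\sigma n^{1/2}\le2^{l_n}s$.

Let $l_1=\min(l_0,l_n)$. The intersection $P_{l_1}\cap\dots\cap P_{l_n}$ contains $\mu_J$, so by construction $\hat c_J\in P_{l_1}$. Hence
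$$|\langle u,\hat c_J-\mu_J\rangle|\le2\cdot2^{l_1}s\le\Delta/4\qquad\text{for all }u\in U(X(y)).$$
If $v$ is a unit vector along the difference of two estimates, each restriction $v_J$ is zero or a multiple of such a $u$. Summing over the four folds,
$$|\langle v,\hat c-\mu\rangle|\le(\Delta/4)\sum_J\|v_J\|\le\Delta/2.$$
Lemma 5.1 now gives $\|\hat\mu(\hat h_S)-\mu\|\le\rho_n+\Delta$. □

PROOF OF THEOREM 3.2. Put $A_n=S_n\log(N_nS_n)+T_n$. Choose $\omega_n\to\infty$ so slowly that $P\{\rho_n^2\ge\omega_n^3A_n\}\to1$. Fix $\varepsilon$, and apply Theorem 3.1 with
$$S=\omega_nS_n,\qquad T=\omega_nT_n,\qquad t=\omega_nA_n^{1/2}.$$
The law of large numbers and (C.2) give $n^{-1}\|e\|^2\to\sigma^2$ and $s_a\to\sigma$ in probability. Together with (C.2) and (C.3), this shows that $P\{G(S,T)\}\to1$.

Since $S_n\log A_n\le S_n\log S_n+A_n$, we have $S_n\log(N_nt)\le CA_n(1+\log\omega_n)$. The right side of (3.1) is therefore at most $C\varepsilon^{-2}(1+\log\omega_n)/\omega_n$, which tends to $0$. Finally, $\sigma t\le\varepsilon\rho_n$ with probability tending to one. Hence
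$$P\{L_n(\hat h_S)\le(1+\varepsilon)^2\inf_hL_n(h)\}\to1.\qquad\square$$

PROOF OF THEOREM 4.1. We use Shannon's (1957) random coding argument, with a converse of the type in Verdú and Han (1994).

Put $m=\lceil8\nu_n\rceil$. Among the first $n-1$ coordinates choose $m$ disjoint blocks of length $k=\lfloor(n-1)/m\rfloor$. Note that $k\to\infty$. Let $A:R^m\to R^n$ be the isometry that places $x_j/k^{1/2}$ on the $j$th block and $0$ elsewhere. When $\mu=Ax$, the statistic $Y=A'y$ is $N(x,I_m)$. The rest of $y$ is independent noise, which we count as randomization.

Let $X$ be uniform on $\{-\frac12,\frac12\}^m$ and let $Y\mid X\sim N(X,I_m)$. Write $\varphi$ for the standard normal density on $R^m$ and $q$ for the density of $Y$. Put
$$\iota(x,Y)=\log\{\varphi(Y-x)/q(Y)\}.$$
Then $\iota(X,Y)$ is a sum of $m$ i.i.d. terms with finite positive variance and mean $I>0$. This mutual information $I$ is at most the Kullback–Leibler divergence of $N(\frac12,1)$ from $N(0,1)$, so $I\le1/8$. Put
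$$N'=\min\{N_n,\lfloor e^{m^{2/3}}\rfloor\},\qquad K=\lceil e^{mI}N'^{1/2}\rceil,\qquad F=\{|\iota(X,Y)-mI|\le\tfrac14\log N'\}.$$
By the central limit theorem, $\liminf P(F)>0$, and $P(F)\to1$ if $\nu_n^{-1/2}\log N_n\to\infty$.

Draw $K$ independent words uniformly from $\{-\frac12,\frac12\}^m$, and let $X$ be one of them chosen at random. List the $N'$ words nearest to $Y$. Given $(X,Y)$, any other word $X'$ satisfies $Ee^{\iota(X',Y)}=1$. It is therefore at least as near to $Y$ as $X$ with probability at most $e^{-\iota(X,Y)}$. On $F$ the expected number of such words is at most $2N'^{3/4}$, so
$$P(F,\ X\text{ is not listed})\le2N'^{-1/4}.$$
By Hoeffding's inequality, the probability that some two words differ in fewer than $m/8$ places is at most $K^2e^{-9m/32}\to0$. We can thus fix $K$ words, at mutual squared distances at least $m/8\ge\nu_n$, for which
$$P(F,\ X\text{ is listed}\mid\text{the words})\ge P(F)-o(1).\tag{5.8}$$

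Let $\Theta_n$ be the image of these words under $A$. Let $\hat\mu(h)$ be the image of the $h$th listed word, with its last coordinate replaced by $\nu_n^{1/2}$. Repeat estimates if necessary to obtain $N_n$ of them. Property (i) is immediate. An estimate has total loss $\nu_n$ if it uses the true word, and at least $2\nu_n$ otherwise.

Suppose that a selector returns the word $x$ with probability $\alpha(x\mid Y)$. On $F$ we have $\varphi(Y-X)\le e^{mI}N'^{1/4}q(Y)$. The probability that $F$ occurs and the true word is returned is therefore at most
$$K^{-1}e^{mI}N'^{1/4}\sum_x\int\alpha(x\mid Y)q(Y)\,dY\le N'^{-1/4}.$$
With (5.8), this shows that the average over $\Theta_n$ of the probability in (4.1) is at least $P(F)-o(1)$. □

PROOF OF THEOREM 4.2. Put $m=n-1$, and define $\alpha$ by $mP(e_1>\alpha)=1$. Then $\alpha^2\sim2\log n$. Take $\Theta_n=\{-\alpha,\alpha\}^m\times\{0\}$ and
$$\hat\mu(1)=\alpha(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_m,1).$$
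Obtain $\hat\mu(2)$ by reversing the sign at the index $i\le m$ with smallest $|y_i|$, as in Wagner's decoding rule [Silverman and Balser (1954)]. An estimate has total loss $\alpha^2$ if its first $m$ signs are correct, and at least $5\alpha^2$ otherwise.

The variables $v_i=y_i\operatorname{sgn}\mu_i$, $i\le m$, are independent $N(\alpha,1)$. By Mills' ratio, $mP(v_1\le x/\alpha)\to e^x$ for each real $x$. Let $F_1$ be the event that all the $v_i$ are positive. Let $F_2$ be the event that one of them lies in $(-1/\alpha,0)$ and all the others exceed $1/\alpha$. These events are disjoint, $\hat\mu(j)$ has all its signs correct on $F_j$, and
$$P(F_2)\to(1-e^{-1})e^{-e}>0.$$
Under the uniform prior on $\Theta_n$, the observed signs form the posterior mode. No selector therefore gets all signs correct with probability greater than $P(F_1)$. So, with average probability at least $P(F_2)$, the best total loss is $\alpha^2$ and the selected one is at least $5\alpha^2$. □
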